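# Optimal Active Learning of Geodesically Convex Classes from a Shortest Path Cover

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Thiessen and Gärtner [2020] showed that $r$ geodesically convex classes in a graph of diameter $d$ can be learned with $O(kr\log d)$ label queries, given $k$ shortest paths that cover the vertices. We determine the worst-case query complexity of this problem on connected undirected graphs up to a constant factor. For edge weights in $[1,W]$ and $2\le r\le d$, it is

$$\Theta\Big(kr\log\big(2\min\{W,d/r\}\big)+r\min\{k,r\}\log(d/r)\Big).$$

The upper bound is attained by a deterministic polynomial-time algorithm, and the lower bound also holds for randomized algorithms. On unweighted graphs the algorithm makes $O(kr+r^2\log d)$ queries. For any fixed number of classes, the product $k\log d$ thus becomes the sum $k+\log d$.

## KEYWORDS

active learning, geodesic convexity, query complexity, multi-class, shortest path cover

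## 1 INTRODUCTION

This paper concerns the exact recovery of the vertex labels of a known graph when every class is *geodesically convex*, that is, contains all shortest paths between its vertices. Such a class meets a shortest path in an interval. Thiessen and Gärtner [2020] used this fact to learn all labels by binary search on each path of a cover.

Their searches are independent, so each of up to $k(r-1)$ label changes costs about $\log d$ queries. We show that on unweighted graphs this cost needs to be paid only once for each *pair of classes*. Each label change then costs a constant number of queries on average. The main reason is a fixed-point argument: among three unfinished searches between the same two classes, six queries either end some search or reveal the labels of a whole shortest path between two of the three.

Section 2 develops this observation into an algorithm for weighted graphs. Section 3 shows that its query bound is optimal simultaneously in the number of paths, the number of classes, the diameter, and the range of the weights. One subroutine is analyzed in the appendix.

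*Related work.* For two classes, Thiessen and Gärtner [2021] state the bound $O(h(G)+\log d+\operatorname{tw}(G))$, where $h(G)\le 2k$ is the minimum size of a hull set and $\operatorname{tw}(G)$ is the treewidth. Chen et al. [2026] prove that unweighted graphs covered by $k$ shortest paths have treewidth $O(k^2)$, which turns this bound into $O(k^2+\log d)$. They also show that the treewidth can be $\Omega(k\log k)$, so this route cannot give $O(k+\log d)$, although the treewidth bound can be smaller than ours on particular graphs. Thiessen and Gärtner [2021] also observe that $k\log d$ queries can be necessary when weights are unrestricted. Our first lower bound is in that spirit.

Bressan et al. [2021] already use one binary search per pair of classes, but they assume margin conditions and a seed in each class, and their bound has a further term exponential in a dimension parameter. Bressan et al. [2025] obtain an additive bound in polynomial time for two classes closed under induced paths, which is a stronger assumption than ours. Sokolov et al. [2025] use intersections of shortest paths to bound mistakes in self-directed learning. Like Chen et al. [2026], we use the fact that a shortest path has few vertices in a small ball. The stack procedure in the appendix adapts ideas from majority voting [Boyer and Moore 1991] and search with backtracking [Feige et al. 1994].

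## 2 QUERYING THE PATHS OF A COVER JOINTLY

Let $G=(V,E)$ be a connected undirected graph with edge weights in $[1,W]$. Any positive weights can be rescaled to this form, and for running times we assume they are rational. The *length* of a path is its total weight. We write $\operatorname{dist}$ for the shortest path distance and $\operatorname{Ball}(c,R)$ for the set of vertices within distance $R$ of the vertex $c$. The distance between two vertex sets is the minimum distance between their elements. Following Thiessen and Gärtner [2020], the *diameter* is the largest number of edges on a shortest path. Logarithms have base 2.

A *convex $r$-partition* is a labeling $\lambda:V\to\{1,\dots,r\}$ whose classes are convex, with empty classes allowed. A query to $v$ returns $\lambda(v)$. A *shortest path cover* is a set of shortest paths that together contain every vertex. For $2\le r\le d$, put $q=d/r$ and

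$$Q(k,r,d,W)=kr\log(2\min\{W,q\})+r\min\{k,r\}\log q .$$

**THEOREM 1.** *Let $G$ be a connected undirected graph with weights in $[1,W]$ and diameter at most $d$, labeled by a convex $r$-partition, where $2\le r\le d$. Given $G$, $r$, and a shortest path cover of size $k$, a deterministic polynomial-time algorithm infers all labels with $O(Q(k,r,d,W))$ queries.*

The proof occupies the next three subsections.

### 2.1 Gaps

After every query, the algorithm replaces the known part of each class by its convex hull. A vertex is *known* if its label has been queried or inferred in this way. The algorithm begins by querying both endpoints and every $\lceil q\rceil$-th vertex of each cover path. This takes $O(kr)$ queries.

From then on, a *gap* is a maximal nonempty subpath of unknown vertices on a cover path. Every gap has fewer than $q$ vertices. Its two neighbors on the path have different labels $A$ and $B$, and we call $\{A,B\}$ its *type*. Gaps on different cover paths may overlap.

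A gap of type $\{A,B\}$ *survives* a query if it still has an unknown vertex and none of its vertices has received a label outside $\{A,B\}$. Its unknown vertices then form a single gap of the same type, which we regard as the same gap. Otherwise the gap *dies*, and any gaps left inside it are *born*.

**LEMMA 1.** *Fewer than $2kr$ gaps ever exist.*

**PROOF.** The known vertices of a class form an interval on each cover path. A path that initially shows $i$ classes therefore has at most $i-1$ gaps. Births occur only when $j\ge1$ further classes appear inside a gap. These classes are new to the path, and at most $j+1\le2j$ gaps are born. The total for the path is at most $i-1+2(r-i)<2r$. $\square$

We use two elementary operations. To *halve* a gap, query its last vertex at or before its metric midpoint. The gap dies or its length is at least halved.

To *trim* a gap in $\operatorname{Ball}(c,R)$ to length $\delta\le R$, query its first and last vertices in the ball, if there are any. If the gap survives and still meets the ball, it lies between these vertices and has length at most $2R$. In that case, halve it until it dies or has length at most $\delta$. Trimming takes $O(\log(2R/\delta))$ queries. Afterwards, and at all later times, the gap is dead, misses the ball, or has length at most $\delta$.

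The next lemma connects the searches on different paths.

**LEMMA 2.** *Given three vertex-disjoint gaps of the same type $\tau$, one can choose in polynomial time at most six queries after which one of the following holds.*

1. *Some gap, of any type, has died.*
2. *There is a shortest path $L$ joining two of the three gaps, as they were before the queries, such that every vertex of $L$ lay in a gap of type $\tau$ before the queries and is now known.*

**PROOF.** Let $\tau=\{A,B\}$, and call the gaps $g_1,g_2,g_3$. Number the vertices of $g_i$ by $1,\dots,n_i$, so that positions $0$ and $n_i+1$ are its neighbors with labels $A$ and $B$, respectively. For $i<j$, color each pair of positions $(x,y)\in\{0,\dots,n_i+1\}\times\{0,\dots,n_j+1\}$ as follows.

- If $x=n_i+1$ or $y=n_j+1$, use color $A$. Otherwise, if $x=0$ or $y=0$, use color $B$.
- For every other pair, fix a shortest path between its two vertices. If all vertices of this path lie in gaps of type $\tau$, use either color. Otherwise, choose a vertex $z$ of the path that lies in no such gap. If $z$ is known, use a color in $\tau$ different from $\lambda(z)$. If $z$ is unknown, it lies in a gap of some type $\tau'\ne\tau$, and we use a color in $\tau\setminus\tau'$.

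Call a pair *confirmed* if both its vertices are known to have its color as their label. Pairs colored by the first rule are never confirmed. If another pair is confirmed, its entire shortest path becomes known with that label. If a vertex $z$ was chosen for this pair, then $z$ cannot have been known before, and its gap of type $\tau'$ dies. If none was chosen, outcome 2 holds. It therefore suffices to kill a gap or confirm a pair.

Let $U_{ij}$ be the set of pairs that are coordinatewise at least some pair of color $A$. For $j=2,3$, define

$$f_j(x)=\min\{y:(x,y)\in U_{1j}\}.$$

These functions are nonincreasing, with $f_j(0)=n_j+1$ and $f_j(n_1+1)=0$. Thus $F=(f_2,f_3)$ satisfies $F(0)\in U_{23}$ and $F(n_1+1)\notin U_{23}$. Choose $p_1\ge1$ with $F(p_1-1)\in U_{23}$ and $F(p_1)\notin U_{23}$.

Walk from $F(p_1)$ to $F(p_1-1)$, increasing one coordinate by one in each step. Let $(p_2,p_3)$ be the first point of the walk in $U_{23}$. Since $f_j(p_1)\le p_j\le f_j(p_1-1)$ for $j=2,3$, we have for all $i<j$

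$$(p_i,p_j)\in U_{ij},\qquad (p_i-1,p_j-1)\notin U_{ij}\ \text{ if }p_i,p_j\ge1. \tag{1}$$

Query those of the positions $p_i-1,p_i$ that lie in $g_i$, and suppose no gap dies. Call $g_i$ *high* if position $p_i$ has label $A$, and *low* if $p_i\ge1$ and position $p_i-1$ has label $B$. Each $g_i$ is high or low, since otherwise these positions are labeled $A,B$ in this order and all of $g_i$ is known.

Hence two of the gaps are high or two are low. If $g_i,g_j$ are high, then by (1) some pair of color $A$ lies coordinatewise at or below $(p_i,p_j)$, and this pair is confirmed. If they are low, then by (1) the pair $(p_i-1,p_j-1)$ has color $B$, and it is confirmed. $\square$

We call an application of Lemma 2 a *triple step*.

### 2.2 Phases

Outcome 2 is useful when the three gaps are far apart. If many gaps instead concentrate near one point, we want to shorten them together. The following lemma, proved in Appendix A, distinguishes these situations. Set $\beta=20W$, and define the *width* of a vertex set as the largest distance between two of its vertices.

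**LEMMA 3.** *Fix an integer $b\ge1$. Let $\Gamma$ be a set of $t\ge1$ gaps of length at most $\ell$, and let $\rho\ge\ell\beta^{-bt}>0$. There is a polynomial-time procedure using $O(t\log\beta)$ queries with the following guarantee. If fewer than $t/10$ gaps of $\Gamma$ die while it runs, it returns a ball of radius $R\ge\rho$ containing at least $t/10$ living gaps of $\Gamma$. Moreover, if $R>\rho$ and $D=R\beta^{-20b-2}$, then from that time on every set of width at most $10D$ contains fewer than $9t/10$ living gaps of $\Gamma$.*

The *scale* is the current maximum length of a gap, over all types. It never increases.

The work on a type $\tau$ is divided into *phases*. A phase is responsible for certain gaps of type $\tau$, its *members*. Gaps born during the phase may also become members. If the phase starts at scale $\ell$ with $s\ge1$ members, we call $s$ its *size*. Its *target radius* is $\rho=\ell\beta^{-as}$, for an integer constant $a\ge1$ specified later. The phase ends as soon as

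- **(E1)** the number of births and deaths of gaps of type $\tau$ since its start is at least $s/400$, or
- **(E2)** the scale is at most $\ell\beta^{-s}$.

These conditions are checked after every query, including queries made for other types, except that a triple step is always completed first. An ending phase abandons any unfinished procedure. While a phase runs, it has had fewer than $2s$ members in total, and fewer than $s/400$ of them have died.

A phase may place a *mark* $(c,R,D)$, where $0<D\le R$. It then trims every member in $\operatorname{Ball}(c,2R)$ to length $D/W$. Current members are trimmed immediately, and later members are trimmed before the next triple step for $\tau$. The mark *separates* two members if their distance is at least $D$ and one of them is contained in $\operatorname{Ball}(c,R)$. Separated members remain separated while they live. Marks are discarded when their phase ends.

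An *anchor* is a mark $(c,\rho,\rho)$ such that $\operatorname{Ball}(c,\rho)$ contains at least $s/400$ living members when it is placed. These members form its *core*, and one of them lives as long as the phase runs. A member that still meets $\operatorname{Ball}(c,2\rho)$ after its trimming for the anchor is *parked* for the rest of the phase. Parked members have length at most $\rho$ and lie in $\operatorname{Ball}(c,3\rho)$. Every other trimmed member is separated from every core gap.

**LEMMA 4.** *There is a procedure for opening a phase that, unless the phase ends first, achieves one of the following:*

1. *it places an anchor;*
2. *it ensures that, while the phase runs, there are always three living members that are pairwise separated by marks of the phase.*

*It places at most two marks, each with $D\ge\rho\beta^{-800a-2}$. The opening and all trimming for these marks take $O(s\log\beta)$ queries.*

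**PROOF.** Apply Lemma 3 with $b=40a$ to the set $\Gamma$ of initial members, so that $t=s$. If the returned ball has radius $\rho$, place an anchor there. Otherwise, let it be $\operatorname{Ball}(c,R)$, and place the mark $(c,R,D)$ with $D$ as in Lemma 3. Let $\Gamma'$ be the set of at least $t/10$ gaps found in the ball. From now on:

$(*)$ For every living $g\in\Gamma'$, more than $t/10$ gaps of $\Gamma$ are dead or at distance at least $3D$ from $g$.

Indeed, every living gap of $\Gamma$ at distance less than $3D$ from $g$, including $g$ itself, meets $\operatorname{Ball}(c,2R)$ and so has length at most $D$. The union of these gaps has width at most $9D$, and Lemma 3 applies.

We distinguish two cases just after placing the mark.

*Case 1: every living gap of $\Gamma'$ is at distance less than $D$ from fewer than $s/40$ living gaps of $\Gamma'$, counting itself.* Distances between gaps only increase, and more than $s/10-s/400>2s/40$ gaps of $\Gamma'$ remain alive during the phase. A greedy choice therefore always gives three at pairwise distance at least $D$. The mark separates them.

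*Case 2: some living $g\in\Gamma'$ is at distance less than $D$ from each gap in a set $\Gamma''\subseteq\Gamma'$ of $t''\ge s/40$ living gaps.* Let $\Gamma_{\rm far}$ be the set of living gaps of $\Gamma$ now at distance at least $3D$ from $g$. By $(*)$, it has more than $s/10-s/400$ elements, so one of them remains alive during the phase. Every vertex of a gap in $\Gamma''$ is within $2D$ of $g$. Hence the mark separates each gap of $\Gamma''$ from each gap of $\Gamma_{\rm far}$.

Apply Lemma 3 to $\Gamma''$, with the same $b$ and $\rho$. Its conditions hold because $as\le40at''$ and $s/400\le t''/10$. If the returned radius is $\rho$, place an anchor. Otherwise, place the corresponding second mark. Then $(*)$ also holds for $\Gamma''$, the new ball, and the new mark. Fewer than $t''/10$ members die, so there is always a living gap of $\Gamma''$ in the new ball, and another living gap of $\Gamma''$ separated from it. A living gap of $\Gamma_{\rm far}$ completes the triple.

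Finally, each mark has $R/D\le\beta^{800a+2}$ and $R\ge\rho$. It therefore satisfies the stated bound on $D$ and costs $O(\log\beta)$ queries for each of fewer than $2s$ members. $\square$

### 2.3 The algorithm and its analysis

At any time, a type has at most one *outer* phase and one *inner* phase. The outer phase uses $a=806$, and all gaps of the type are its members. An inner phase runs only while the outer phase has an anchor. It uses $a=1$, and its members are the gaps that have been trimmed for the outer anchor without being parked. It has one more ending condition:

- **(E3)** the outer phase ends.

If $W\ge q$, the algorithm skips the following main loop. Otherwise, while the scale exceeds $W$, it takes a longest gap $g$ and performs the first applicable action for the type of $g$.

1. If some member awaits trimming for a mark, trim it, handling outer marks first.
2. If there is no outer phase, start and open one.
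3. If the outer phase has no anchor, make a triple step on three pairwise separated outer members.
4. If there is no inner phase, start and open one.
5. If the inner phase has no anchor, make a triple step on three pairwise separated inner members.
6. Make a triple step on a living outer core gap, a living inner core gap, and $g$.

Finally, while any gap remains, the algorithm queries a middle vertex of that gap, counted by position.

The triples in actions 3 and 5 exist by Lemma 4. By (E2), a gap parked by a running phase is shorter than the current scale, so $g$ is not parked. Thus the phase started in action 4 has a member. In action 6, the outer anchor separates the first gap from the other two, and the inner anchor separates those two from each other. Every triple step therefore uses three pairwise separated, and hence disjoint, gaps.

If no gap dies in a triple step, take the path $L$ from Lemma 2 and *charge* the step to a mark separating the two gaps joined by $L$.

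**LEMMA 5.** *A mark of a phase of size $s$ is charged $O(s)$ times.*

**PROOF.** Let the mark be $(c,R,D)$. Let $Z$ consist of all vertices of $\operatorname{Ball}(c,2R)$ that belong to some member just after its trimming for this mark. Edges have weight at least 1, so

$$|Z|\le2s(1+D/W).$$

We show that each charged step makes $\Omega(1+D/W)$ previously unknown vertices of $Z$ known.

The path $L$ has length at least $D$, and one endpoint $u$ lies in a member contained in $\operatorname{Ball}(c,R)$. In particular, $u\in Z$. All vertices of $L$ within distance $D$ of $u$ lie in $\operatorname{Ball}(c,2R)$, and before the step they lie in gaps of the type under consideration. No trimming is pending at that time. For an outer mark, all these vertices therefore belong to $Z$.

For an inner mark, the only exceptions lie in gaps parked by the outer phase. Let that phase have size $s_0$, initial scale $\ell_0$, and target radius $\rho_0=\ell_0\beta^{-806s_0}$. The inner phase started at a scale above $\ell_0\beta^{-s_0}$ and has size $s<2s_0$. By Lemma 4,

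$$D\ge\ell_0\beta^{-3s_0-802}\ge\beta\rho_0\ge20\rho_0 .$$

The exceptions lie in a ball of radius $3\rho_0$. As $L$ is a shortest path, they are confined to a subpath of length at most $6\rho_0\le D/2$.

In both cases there is an open interval in $[0,D]$ of length at least $D/4$ such that every vertex of $L$ whose distance from $u$ is in this interval belongs to $Z$. Edges have weight at most $W$, so

$$|V(L)\cap Z|\ge\max\{1,\ D/(4W)-1\}\ge(1+D/W)/9 .$$

These vertices are unknown before the step and known after it. The mark is therefore charged at most $18s$ times. $\square$

**PROOF OF THEOREM 1.** Every inferred label is correct by convexity, and all vertices are known once no gap remains.

The initial queries cost $O(kr)$. In the final stage every gap has at most $\min\{q,W+1\}$ vertices, so it is chosen $O(\log(2\min\{W,q\}))$ times before it dies. By Lemma 1, this stage is within the claimed bound. It remains to analyze the main loop, where $W<q$.

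By Lemma 1, fewer than $2kr$ triple steps kill a gap. By Lemmas 4 and 5, all other queries of the loop can be assigned to phases, with $O(s\log\beta)$ queries for a phase of size $s$.

Fix a type $\tau$, and let $n_\tau$ be the number of gaps of this type that ever exist. Its outer phases are disjoint in time, and we bound their sizes in three groups.

- Those ending by (E1) have total size at most $800n_\tau$, since there are at most $2n_\tau$ births and deaths.
- The last one has size at most $n_\tau$.
- Each remaining one ends by (E2). During such a phase of size $s$, the scale drops by a factor of at least $\beta^s$. It stays above $W$, because another phase follows. The initial scale is below $qW$, so these phases satisfy $\sum s\log\beta\le\log q$.

The same argument applies to inner phases that do not end by (E3). At most one inner phase per outer phase ends by (E3), and its size is less than twice that of the outer phase. The phases of type $\tau$ therefore cost

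$$O(n_\tau\log\beta+\log q)$$

queries in total. We have $\sum_\tau n_\tau<2kr$, at most $\min\{r^2,2kr\}$ types occur, and $\log\beta=O(\log(2W))$. Summing over the types gives $O(Q(k,r,d,W))$.

Distances, convex hulls, and separated triples can be computed in polynomial time. The numbers of phases, trimming operations, and triple steps are polynomial by the counts above, and all radii have polynomial bit length. $\square$

Like the bound it improves, Theorem 1 can be evaluated before any label is seen. The algorithm needs $r$ only to set $q$. If $r$ is unknown, taking $q=d$ gives the same bound with $d$ in place of $d/r$.

## 3 LOWER BOUNDS

**THEOREM 2.** *For all integers $k\ge1$ and $2\le r\le d$ and every $W\ge1$, there is a connected undirected graph with weights in $[1,W]$, diameter at most $d$, and a shortest path cover of size at most $k$, with the following property. Every randomized algorithm that recovers each convex $r$-partition with probability at least $2/3$ makes $\Omega(Q(k,r,d,W))$ queries in the worst case.*

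We construct families of $M\ge2$ convex labelings in which each vertex takes at most two different labels. On such a family, a deterministic algorithm with $T$ queries has at most $2^T$ outcomes. Averaging over the random choices shows that success probability $2/3$ requires $T\ge\log(2M/3)=\Omega(\log M)$. It suffices to give one family for each term of $Q$.

### 3.1 The term depending on the weights

Let $h=\lfloor\min\{W,q\}\rfloor$ and $b=\lfloor r/2\rfloor$. Take $k$ disjoint paths with unit weights, called *rows*, each with $bh$ vertices. Divide the positions into $b$ consecutive blocks of size $h$. Join any two vertices in the same block and different rows by an edge of weight $h$.

An edge between rows changes the position by less than its weight. Hence subpaths of rows are unique shortest paths, and the rows form a shortest path cover. Every edge between rows is also the unique shortest path between its ends. A shortest path between different rows has length at most $bh-1+h$ and uses an edge of weight $h$. The diameter is therefore at most $bh\le d$.

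In block $j$, independently in each row, label a prefix of $0,\dots,h$ vertices by $2j-1$ and the rest by $2j$. By the uniqueness of the shortest paths just described, all these labelings are convex. Their number satisfies

$$\log M=kb\log(h+1)=\Omega\big(kr\log(2\min\{W,q\})\big).$$

### 3.2 The term depending on the diameter

If $q<48$, the second term of $Q$ is $O(kr)$ and the first construction suffices. Otherwise, set

$$h=\lfloor q/8\rfloor\ge6,\qquad N=\max\{2,\lceil r/2\rceil\},\qquad m=\lceil\min\{k,r\}/4\rceil .$$

We build an unweighted graph on *nodes* $(i,p)$, where $1\le i\le m$ is the row and $1\le p\le N$ is the position. Whenever both ends exist, add the following paths, each with new interior vertices:

- a *connector* with $h$ edges from $(i,p)$ to $(i,p+1)$;
- a *diagonal* with $2h$ edges from $(i,p)$ to $(i+1,p+2)$ if $p$ is odd, and to $(i+1,p-2)$ if $p$ is even.

*Cover and diameter.* Give $(i,p)$ the value $hp$, and interpolate linearly along connectors and diagonals. Each edge changes the value by one, so every path with increasing values is a shortest path. This includes the $m$ rows. It also includes the zigzags that repeat the pattern

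$$(i,p),\ (i+1,p+2),\ (i+1,p+3),\ (i,p+5),\ (i,p+6)$$

with $p$ odd, restricted to the existing nodes. Three zigzags, one for each odd residue modulo 6, cover all diagonals between rows $i$ and $i+1$. This gives a cover of size at most $4m-3\le k$.

Every vertex is within distance $h$ of a node. If $m\ge2$, then $N\ge3$ and $\operatorname{dist}((i,1),(i+1,1))\le4h$. Since $m\le N\le r$, the graph is connected and has diameter at most $(2+2N+4m)h\le8rh\le d$.

*Labelings.* The nodes and diagonals form disjoint paths, which we call *chains*. A chain may consist of a single node. There are $N$ chains starting in row 1 and at most two starting in each later row, so there are at most $N+2(m-1)\le r$ chains.

A connector joins a chain of odd positions to a chain of even positions. The difference between their positions changes by 4 from one row to the next. Hence any two chains are joined by at most one connector.

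Give each chain its own label. In each connector, independently choose an edge whose removal leaves two pieces with at most $2h/3$ edges each. Label each piece like the chain to which it is attached. There are at least $h/3$ choices per connector, so

$$\log M\ge m(N-1)\log(h/3)=\Omega(r\min\{k,r\}\log q).$$

*Convexity.* Suppose a class $X$ is not convex. Then some shortest path with at least one interior vertex has its ends $u,v$ in $X$ and its interior outside $X$. The vertices $u,v$ are the tips of pieces of two different connectors. Let these pieces have lengths $x,y\le2h/3$ and lie in rows $i,i'$. Within $X$ there is a path from $u$ to $v$ of length $x+y+2h|i-i'|$.

The two connectors lead to different chains. The path outside $X$ must therefore traverse the rest of both connectors, at least one further whole connector, and at least $|i-i'|$ diagonals. Its length is at least

$$3h-x-y+2h|i-i'|>x+y+2h|i-i'|,$$

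a contradiction. This completes the proof of Theorem 2. $\square$

The restriction $r\le d$ loses little. For $r>d\ge2$, querying all of the at most $k(d+1)$ vertices is optimal up to a constant factor, by Theorem 2 with $d$ classes.

## 4 CONCLUSION

Theorems 1 and 2 settle the worst-case query complexity of learning convex partitions from a shortest path cover on connected undirected graphs. With a fixed number of classes, it is $\Theta(k+\log d)$ for unweighted graphs. It reaches the earlier bound $k\log d$ for large $k$ only when $\log W=\Omega(\log d)$.

The theorem of Thiessen and Gärtner [2020] also applies to disconnected and directed graphs, where no such additive bound is possible in general. The rows of Section 3.1, with $h=\lfloor q\rfloor$ and no edges between them, require $\Omega(kr\log(2q))$ queries with unit weights. The same holds if the rows are directed away from a common source labeled 1. Strongly connected directed graphs remain open. The constants in Theorem 1 are large, and we have not evaluated the algorithm experimentally.

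## A LOCATING A CONCENTRATION OF GAPS

**PROOF OF LEMMA 3.** If $t<10$, then by assumption no gap of $\Gamma$ dies. Halve one gap until its length is at most $\rho$, and return the ball of radius $\rho$ around one of its vertices.

Otherwise, put $J=\lfloor t/10\rfloor\ge t/20$ and $\theta=\beta^{-20b-1}$. For every integer $j$, including negative ones, let $\rho_j=\ell\theta^j$. Then $2\rho_J\le\rho$.

Maintain a stack of vertices $c_1,\dots,c_h$, initially empty. Process each gap $g\in\Gamma$ once, leaving the stack unchanged if $g$ is dead or dies while being processed.

- If $h=0$, halve $g$ to length at most $\rho_1$ and push one of its vertices.
- If $h\ge1$, trim $g$ in $\operatorname{Ball}(c_h,2\rho_h)$ to length $\rho_{h+1}$. If it still meets the ball, push one of its vertices. Otherwise, pop $c_h$.

Each gap costs $O(\log\beta)$ queries. A gap that pushes an entry at height $h$ has length at most $\rho_h$ at that moment.

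After this pass, let $j^*$ be the largest integer $j\le J$ for which some ball of radius $2\rho_j$ contains at least $t/10$ living gaps of $\Gamma$. It exists because $G$ is connected, and it can be found in polynomial time by trying all centers. If $2\rho_{j^*}\le\rho$, enlarge that ball to radius $\rho$ and return it. Otherwise, return it with radius $R=2\rho_{j^*}$. In this case $j=j^*+1$ satisfies $j\le J$ and

$$10D=10R\theta/\beta=20\rho_j/\beta\le\rho_j .$$

Suppose that, at the end of the pass or later, a set $\Gamma^*\subseteq\Gamma$ of at least $9t/10$ living gaps lies in a set of width at most $\rho_j$. At that time, choose a vertex $v_g$ in each $g\in\Gamma^*$. Gaps only shrink, so $v_g$ belonged to $g$ throughout the pass.

We claim that at least $t/10$ gaps of $\Gamma^*$ had length at most $\rho_j$ at the end of the pass. These gaps were then contained in the ball of radius $2\rho_j$ around any one of the chosen vertices, which contradicts the maximality of $j^*$.

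For $j\le0$, the claim follows from $\ell\le\rho_j$. Let $j\ge1$, and consider an entry $c_h$ with $h\le j$ that is pushed by $g$ and popped by $g'$. These gaps cannot both belong to $\Gamma^*$, since then

$$\operatorname{dist}(c_h,v_{g'})\le\operatorname{dist}(c_h,v_g)+\operatorname{dist}(v_g,v_{g'})\le\rho_h+\rho_j\le2\rho_h,$$

and $g'$ would have met the ball. Each gap belongs to at most one such pair. Hence there are at most $t/10$ pops at heights at most $j$, and consequently at most $j+t/10\le t/5$ pushes at these heights.

At least $9t/10$ gaps perform a push or a pop, and pushes are at least as numerous as pops. Thus at least $9t/20-t/5=t/4$ pushes occur at heights above $j$. At least $t/4-t/10\ge t/10$ of them are made by gaps of $\Gamma^*$, and each of these gaps has length at most $\rho_j$. This proves the claim. $\square$
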